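# How Far Can Unequal Downloads Lower the Threshold for Helper Selection in Regenerating Codes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,k,d)$ regenerating code, a newcomer downloads an amount $\beta$ from each of $d$ helpers. Let $d\le n-2$ and $N=n/(n-d)$. Ahmad and Wang proved that choosing the helpers gives no advantage over blind repair when $k\le\lceil N\rceil$. Ernvall *et al.* proved that splitting the repair bandwidth unequally gives no advantage when repair is blind. This paper shows that the two freedoms together give an advantage far below the Ahmad–Wang threshold.

For stationary schemes, in which each node has fixed helpers and fixed download amounts, the new threshold is of order $N^{2/3}$. If $k\le N^{2/3}/4$, no such scheme beats blind repair anywhere on the storage-bandwidth tradeoff. If $5N^{2/3}\le k\le\lceil N\rceil$, a new *hub repair* scheme admits an exact-repair code whose file size exceeds the blind functional-repair bound by at least $k^3\beta/(250N^2)$. This gain is optimal among stationary schemes, up to a constant factor, when $n-d\ge k2^k$. For dynamic schemes we prove a weaker converse: at the minimum-bandwidth point, any gain requires $k=\Omega(N^{1/2})$.

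## I. Introduction

A distributed storage system spreads a file over $n$ nodes so that any $k$ of them can recover it. When a node fails, a *newcomer* rebuilds it from $d$ surviving *helpers*. The regenerating codes of [1] attain the best tradeoff between storage and repair bandwidth when repair must work for every set of $d$ helpers. This requirement is called *blind repair* (BR).

Ahmad and Wang [2], [3] asked when a newcomer that chooses its helpers can do better. Apart from one exceptional family with $d=1$, it can do so exactly when

$$k>\lceil N\rceil,\qquad N\triangleq\frac{n}{n-d}.$$

Their model has every helper send the same amount. This looks harmless, since equal downloads are optimal under blind repair [4]. The following example shows that it matters once the helpers can be chosen.

Take $(n,k,d)=(60,22,58)$, so that $k<N=30$. Form two classes of 29 *ordinary* nodes, and assign one of the two remaining nodes to each class as its *hub*. Encode the file with a maximum distance separable (MDS) code, and store every coded packet on exactly two nodes, as follows.

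- Two ordinary nodes of the same class share 83 packets.
- Two ordinary nodes of different classes share 140 packets.
- A hub shares 228 packets with each ordinary node of its own class.

Every node stores $6612=58\cdot114$ packets and is repaired by copying them from at most 58 other nodes. With the same storage and total bandwidth, BR supports a file of $22\cdot6612-\binom{22}{2}114=22\cdot6612-26334$ packets.

We now count the packets that a set of 22 nodes holds twice. With no hub there are at most $83\binom{22}{2}+57\cdot11^2=26070$. With one hub and $a$ ordinary nodes of its class there are $83\binom{21}{2}+57a(25-a)\le26322$. With both hubs there are at most $83\binom{20}{2}+57\cdot10^2+228\cdot20=26030$. All three numbers are below 26334. The code therefore beats BR, although neither helper selection alone nor unequal downloads alone can do so.

This raises two questions. How far below $N$ can the threshold be pushed, and how large is the resulting gain? For stationary schemes we show that the threshold is $\Theta(N^{2/3})$. Between the new threshold and the old one, the best stationary gain is $\Theta(k^3/N^2)\beta$, provided that $n-d$ is large compared with $k$.

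Like the condition of [2], these results locate the boundary at which BR stops being optimal. Near that boundary the gain is a small fraction of the file size. For dynamic schemes our answer is incomplete: at the minimum-bandwidth point, we show only that the exponent lies between $1/2$ and $2/3$.

## II. Problem Statement

### A. Weighted Helper Selection

Throughout the paper, $2\le k\le n$ and $1\le d\le n-2$. (For $d=n-1$ there are no helpers to choose.) We write

$$m=n-d,\qquad t=m-1,\qquad N=n/m.$$

A newcomer thus skips $t\ge1$ surviving nodes. Each node stores an amount $\alpha>0$, and nodes fail one at a time.

A *weighted scheme* gives each newcomer $d$ helpers, together with nonnegative download amounts that sum to $d\beta$. Thus $\beta>0$ is the average download, and the total repair bandwidth is the same as in [1], [2]. Zero downloads are allowed.

A *dynamic* scheme may base these choices on the entire failure history. In a *stationary* scheme they depend only on the index $v$ of the failed node. We then denote the helper set by $D_v$ and the amount downloaded from $w$ by $\beta_{vw}$, with $\beta_{vw}=0$ for $w\notin D_v$.

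### B. Information Flow Graphs and Known Results

We use the information flow graph of [1]. Every version of a node consists of an input vertex and an output vertex, joined by an edge of capacity $\alpha$. The source feeds the initial nodes through edges of infinite capacity. Each helper's output is joined to the newcomer's input by an edge whose capacity is the amount downloaded. A data collector is attached to $k$ active outputs by edges of infinite capacity.

For a scheme $A$, let $C_A(\alpha,\beta)$ be the infimum of the source-to-collector min-cut over all failure histories and all collectors. No code that follows $A$ can protect a file larger than $C_A$, under either functional or exact repair. The corresponding value for BR is [1]

$$B(\alpha,\beta)=\sum_{i=0}^{k-1}\min\big((d-i)^+\beta,\alpha\big).\tag{1}$$

We measure the best stationary gain by

$$\Gamma(n,k,d)=\sup_{A,\alpha,\beta}\frac{C_A(\alpha,\beta)-B(\alpha,\beta)}{\beta},$$

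where $A$ ranges over stationary weighted schemes. Every scheme with equal downloads has $C_A\ge B$, so $\Gamma\ge0$.

We use the following three results.

**Fact 1** ([2, Propositions 1 and 9]). *Suppose all downloads are equal. If $k\le\lceil N\rceil$, or if $d=1$, $k=3$ and $n$ is odd, then every dynamic scheme has $C_A=B$ for all $(\alpha,\beta)$. Otherwise some stationary scheme has $C_A>B$ for some $(\alpha,\beta)$.*

**Fact 2** (Edmonds [5]). *A nonnegative weighting of the edges of a graph is a convex combination of matchings if and only if the weight at each vertex is at most $1$ and the weight inside each odd vertex set $S$ is at most $(|S|-1)/2$.*

**Fact 3** (Montgomery [6, Theorem 1.3]). *Let $r\ge4$. A graph on $\nu$ vertices with minimum degree at least $(1-\frac1{100r})\nu$ has a fractional $K_r$-decomposition. That is, its $r$-cliques can be given nonnegative weights so that the cliques through each edge have total weight $1$.*

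### C. Comparison to Related Work

Table I places our results next to the two closest ones. The first row assumes $k\le d$, as in [4].

**TABLE I.** When can the bound (1) be exceeded?

| Helpers | Downloads | Condition for a gain |
|---|---|---|
| Blind | Unequal | Never [4] |
| Stationary or dynamic | Equal | $k>\lceil N\rceil$, with the exception in Fact 1 [2] |
| Stationary | Unequal | Threshold $\Theta(N^{2/3})$ (this paper) |
| Dynamic, with $\alpha\ge d\beta$ | Unequal | Threshold between $\Omega(N^{1/2})$ and $O(N^{2/3})$ (this paper) |

Unequal downloads have also been studied for repair over networks, for example in [7]. Helper selection with temporarily unavailable nodes is treated in [8]. Hollmann [9] bounds the rate of codes with chosen helpers through a game against an adversary who picks the failures, and our Appendix takes the same viewpoint.

Our code uses two known devices. Storing packets on the edges of a graph comes from repair-by-transfer and fractional repetition codes [10], [11]. Serving a one-way helper relation by coded packets comes from the generalized fractional repetition codes of [2]. What is new in the code is the choice of helper sets and weights.

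The converse problem is related to fractional clique decompositions. For undirected graphs, Barber *et al.* [12] obtained such decompositions when each vertex misses a fraction of order $r^{-3/2}$ of the others, and Fact 3 improved this to order $r^{-1}$. Helper relations need not be symmetric, and for our directed problem the exponent $3/2$ turns out to be the true one.

## III. Preview of the Results

*Result 1:* For $(n,d)=(60,58)$, equal downloads give no gain until $k=31$. The example of Section I gives a gain at $k=22$.

*Result 2:* For $N=10^6$, equal downloads give no gain until $k=10^6+1$. Stationary weighted schemes give a gain for every $k\ge50000$, and give none for $k\le2500$.

*Result 3:* Let $k=\lceil N\rceil$, the last value covered by the general converse in Fact 1. As $N$ grows, the best stationary gain is of order $k\beta$. This follows from Proposition 2(a) and Lemma 1 below, and it needs no assumption on $n-d$ beyond $n-d\ge2$.

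## IV. The Main Results

### A. When Is There a Gain?

**Proposition 1.**

*(a) If $k\le N^{2/3}/4$, then $\Gamma(n,k,d)=0$. That is, no stationary weighted scheme exceeds (1) at any $(\alpha,\beta)$.*

*(b) If $k\ge5N^{2/3}$, then $\Gamma(n,k,d)>0$.*

Part (a) is proved in Section VI. Part (b) follows from Fact 1 when $k>\lceil N\rceil$, since $k>5$ rules out the exceptional family. For $k\le\lceil N\rceil$ it follows from the next proposition.

### B. How Large Is the Gain?

**Proposition 2.**

*(a) Suppose $5N^{2/3}\le k\le\lceil N\rceil$. For a suitable integer $\beta$ and every sufficiently large finite field, there is a linear exact-repair code with a stationary weighted scheme, storage $\alpha=d\beta$, and file size*

$$\mathcal M\ge B(d\beta,\beta)+\frac{k^3}{250N^2}\,\beta .$$

*In particular, $\Gamma(n,k,d)\ge k^3/(250N^2)$.*

*(b) If $n-d\ge k2^k$, then $\Gamma(n,k,d)\le32k^3/N^2$.*

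Part (a) is proved in Sections V and VII, and part (b) in Section VI. Remark 2 shows that (b) needs some assumption on $n-d$. Without one, we have the following averaging bound.

**Lemma 1.** $\displaystyle\Gamma(n,k,d)\le\binom k2\frac{t}{n-1}\le\frac{k^2}{2N}$.

*Proof:* Fail a uniformly random sequence of $k$ distinct nodes, and attach the collector to them. Cut each newcomer either at its storage edge or at the incoming edges that do not come from earlier newcomers, whichever is cheaper.

A newcomer with $i$ predecessors downloads $id\beta/(n-1)$ from them on average. By concavity of the minimum, the expected cut value is at most

$$\sum_{i=0}^{k-1}\min\Big(\Big(d-i+\frac{it}{n-1}\Big)\beta,\ \alpha\Big)\le B+\binom k2\frac{t\beta}{n-1}.$$

Finally, $t/(n-1)\le m/n=1/N$. ∎

### C. Dynamic Schemes

**Proposition 3.** *If $\alpha\ge d\beta$ and $N\ge4\cdot10^5\max(k,4)^2$, then every dynamic weighted scheme has $C_A(\alpha,\beta)\le B(\alpha,\beta)$.*

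The proof is in the Appendix.

## V. The Hub Repair Scheme

In this section and in Section VII we assume $5N^{2/3}\le k\le\lceil N\rceil$. Then $N+1>5N^{2/3}$, which for $N>1$ forces $N^{1/3}>4.95$. Hence

$$N>121,\qquad k>122,\qquad n>121(t+1),\qquad k\le n/2+1\le d .$$

Define

$$p=\frac{t}{n-2t},\qquad h=\frac{p(k-1)}4 .$$

We have $\frac1{2N}\le p<\frac1{119}$. Since $k-1<N$, we also have $4h<pN<\frac n{n-2t}<\frac{121}{119}$, so $h<0.26$.

### A. Helper Sets and Download Amounts

Give every node $v$ a sign $\sigma_v\in\{+1,-1\}$. There are $t$ *hubs* of each sign. The other $n-2t$ nodes are *ordinary*, and their signs sum to some $\delta\in\{0,1\}$. The helper rule is:

> Every node skips the $t$ hubs of the opposite sign.

Call a pair *one-way* if it consists of a hub and an ordinary node of opposite signs. In such a pair, only the hub downloads from the other node. All remaining pairs that contain an ordinary node are *two-way*.

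We first give each unordered pair a nominal weight:

$$\bar\omega(u,v)=\begin{cases}1-hp-2h^2\sigma_u\sigma_v,&\text{both are ordinary},\\ 1+p+h\sigma_u\sigma_v,&\text{exactly one is a hub},\\ 0,&\text{both are hubs}.\end{cases}\tag{2}$$

The idea is as follows. An ordinary node takes extra data from its hubs, which lets it take $hp$ less from every ordinary helper. A collector could exploit this by combining a hub with many nodes of the same sign. The term $-2h^2\sigma_u\sigma_v$ makes such an imbalance unprofitable, and the zero weights make it unprofitable to use many hubs.

Using $p(n-2t)=t$, we obtain

$$\sum_{u\in D_v}\bar\omega(u,v)=\begin{cases}d+p(t+h)+2h^2(1-\sigma_v\delta),&v\text{ ordinary},\\ d+1+h\sigma_v\delta,&v\text{ a hub}.\end{cases}$$

In both cases the surplus over $d$ lies in $[0,2t]$. We remove it in two steps.

1. All ordinary nodes of one sign have the same surplus. Remove it by lowering equally the weights of all pairs among these nodes.
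2. Remove the surplus of each hub by lowering equally the weights of its one-way pairs. This does not affect the sum at any ordinary node.

There are more than $50t$ ordinary nodes of each sign, so no weight drops by more than $0.04$. Call the resulting rational weights $\omega$. They satisfy

$$\omega\le\bar\omega,\qquad\sum_{u\in D_v}\omega(u,v)=d,\qquad \tfrac12\le\omega(u,v)\le\tfrac32\ \text{ unless both are hubs}.\tag{3}$$

In the *hub repair scheme*, node $v$ downloads $\omega(u,v)\beta$ from each $u\in D_v$.

### B. The Weight Inside a Set of $k$ Nodes

Let $\omega(S)$ be the total weight of the pairs inside $S$.

**Lemma 2.** *Every set $S$ of $k$ nodes satisfies $\omega(S)\le\binom k2-\dfrac{k^3}{250N^2}$.*

*Proof:* Suppose $S$ contains $j$ hubs whose signs sum to $\zeta$, and $k-j$ ordinary nodes whose signs sum to $z$. By (2) and (3),

$$\omega(S)-\binom k2\le-hp\binom{k-j}2-h^2\big(z^2-(k-j)\big)+pj(k-j)+h\zeta z-\binom j2 .$$

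We use the three relations

$$h\zeta z-h^2z^2\le\frac{\zeta^2}4\le\frac{j^2}4,\qquad\binom{k-j}2\ge\binom k2-jk,\qquad hp\binom k2=2h^2k .$$

They give

$$\begin{aligned}\omega(S)-\binom k2&\le-h^2k-\frac{j^2}4+j\Big(\frac12+kp(1+h)\Big)\\&\le-h^2k+\Big(\frac12+kp(1+h)\Big)^2 .\end{aligned}\tag{4}$$

Put $y=h\sqrt k$. From $p\ge\frac1{2N}$ and $k>122$ we get

$$y\ge\frac{k^{3/2}}{8.1N}\ge\frac{5^{3/2}}{8.1}>1.38 .$$

Hence $\frac12\le0.37y$. Also,

$$kp(1+h)=\frac{4k}{k-1}h(1+h)\le5.1h\le0.47y .$$

The right-hand side of (4) is therefore at most $-(1-0.84^2)y^2\le-k^3/(250N^2)$. ∎

*Remark 1:* The asymmetry of the helper relation is essential. Suppose that $u\in D_v$ if and only if $v\in D_u$, and that $4\le k\le N/100$. Fact 3 gives a random $k$-clique of the helper graph that contains every edge with the same probability. If its nodes fail in random order, the expected total download from earlier to later newcomers is $\binom k2\beta$, whatever the weights are. Such a scheme has no gain for $\alpha\ge d\beta$.

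*Remark 2:* Let $n$ be even and $d=n-2$. Let $k$ be a perfect square with $4\le k\le n/2$, and put $b=k^{-1/2}$. Take one hub and $(n-2)/2$ ordinary nodes of each sign. Give ordinary pairs the weight $1-\frac{1+b}{n-3}-b\sigma_u\sigma_v$, hub–ordinary pairs the weight $1+\sigma_u\sigma_v$, and the two hubs weight $0$.

Every node then has total weight $d$ on at most $d$ pairs, so packets can be placed as in Section I. Since $|\zeta|\le1$, we have $\zeta z-bz^2/2+bk/2\le\sqrt k$, and hence

$$\Gamma(n,k,n-2)\ge\frac1{n-3}\binom{k-2}2-\sqrt k .$$

When $k/n^{2/3}\to\infty$, this matches the first bound of Lemma 1 asymptotically. If also $k=o(n)$, it exceeds $k^3/N^2$ by an unbounded factor.

## VI. Proofs of the Stationary Converses

We prove Propositions 1(a) and 2(b) together. If $k>N/32$, then Proposition 2(b) follows from Lemma 1. It therefore suffices to show that $\Gamma\le\lambda$ in each of two settings:

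- **Setting I:** $N\ge8k^{3/2}$ and $\lambda=0$.
- **Setting II:** $N\ge32k$, $m\ge k2^k$, and $\lambda=32k^3/N^2$.

In both settings $N\ge8k$, and so $d=m(N-1)\ge k$.

Fix a stationary weighted scheme and scale so that $\beta=1$. For distinct nodes $v,w$, define the *excess* $x(v,w)=\beta_{vw}-1$. Then

$$x(v,w)\ge-1,\qquad\sum_{w\in D_v}x(v,w)=0 .\tag{5}$$

A *list* is a sequence $K=(v_1,\dots,v_j)$ of distinct nodes, and its weight is

$$W(K)=\sum_{a<b}x(v_a,v_b).$$

Subsets of a list inherit its order. Let $W_j$ be the largest weight of a list of length $j$, so that $W_0=W_1=0$. Put

$$M_j=\max_{i\le j}W_i,\qquad\varepsilon_j=\frac{M_j+\lambda}k .$$

Both sequences are nonnegative and nondecreasing.

A heavy list, failed in reverse order, produces a small cut. Our plan is to show that a heaviest list can always be extended at little cost. By (5), this could fail only if the nodes skipped by some members of the list received much excess from the other members. We show that such nodes could then be used to build a list that is too heavy.

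### A. A Sampling Lemma

**Lemma 3.** *Let $M,\lambda\ge0$. Let $K$ be a list with $W(K)\ge-\lambda$, all of whose subsets have weight at most $M$. Let $c$ be a nonnegative weighting of the unordered pairs in $K$, with total at most $L>0$ at each node. Then*

$$-\sum_{\{u,v\}\subseteq K}c(u,v)\,W(\{u,v\})\le6L(M+\lambda).$$

*Proof:* Let $\mathcal P$ be a matching on $K$. Keep one uniformly chosen node from each pair of $\mathcal P$, and keep each unmatched node with probability $1/2$, all independently. A pair of $\mathcal P$ is never kept, and any other pair is kept with probability $1/4$. The expected weight of the kept set is at most $M$, so

$$-\sum_{\{u,v\}\in\mathcal P}W(\{u,v\})\le4M-W(K)\le4(M+\lambda).\tag{6}$$

The weighting $2c/(3L)$ has total at most $2/3$ at each node. Its total inside a set $S$ with $|S|\ge3$ is thus at most $|S|/3\le(|S|-1)/2$. By Fact 2 it is a convex combination of matchings. Averaging (6) over this combination proves the lemma. ∎

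### B. Extending a Heaviest List

For a list $K$ and any node $w$, define

$$g(w)=\sum_{v\in K:\ w\in D_v}x(v,w).$$

Let $Q=\bigcap_{v\in K}D_v$ be the set of common helpers of $K$. It is disjoint from $K$. If $|K|\le k$, then

$$|Q|\ge n-km=m(N-k)\ge k .\tag{7}$$

**Lemma 4.** *In either setting, let $1\le j\le k-1$, and let $K$ be a list of length $j$ and weight $W_j$. Then $W_j\ge M_j-(j-1)\varepsilon_j$, and the average of $g$ over $Q$ is at least $-\varepsilon_j$. In particular, $W_{j+1}\ge W_j-\varepsilon_j$.*

*Proof:* The last assertion follows by appending to $K$ the node of $Q$ with the largest value of $g$. We prove the other two by induction on $j$. Write $M=M_j$, $\varepsilon=\varepsilon_j$, and $Z=M+\lambda=k\varepsilon$.

*Step 1: Consequences of the induction hypothesis.* Together with $W_0=W_1$, the hypothesis gives

$$W_i\le W_j+(j-i)\varepsilon\qquad(0\le i\le j).\tag{8}$$

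The maximum $M$ is attained at some $i\ge1$. Hence $W_j\ge M-(j-1)\varepsilon$, which is the first assertion. It also implies $W_j\ge-\lambda$.

For $u\in K$, put $e(u)=W_j-W(K\setminus\{u\})+\varepsilon$. This is nonnegative by (8). Write $e(U)=\sum_{u\in U}e(u)$. Counting the pairs that meet $U$ gives

$$W_j-W(K\setminus U)+|U|\varepsilon=e(U)-W(U).\tag{9}$$

In particular, $e(K)=2W_j+j\varepsilon\le3Z$.

*Step 2: Classifying the nodes outside $Q$.* For nonempty $U\subseteq K$, let

$$T_U=\big\{w:\{v\in K:w\notin D_v\}=U\big\},\qquad n_U=|T_U| .$$

From now on we consider only sets $U$ with $n_U>0$. The sets $T_U$ partition the complement of $Q$. Since no node is its own helper, $T_U$ is disjoint from $K\setminus U$. Moreover,

$$\sum_{U\ni u}n_U=m\qquad(u\in K).\tag{10}$$

Let $\bar g_U$ be the average of $g$ over $T_U$. We will find numbers $\kappa\ge0$, $\Lambda>0$ and $\theta_U\in(0,1]$ such that

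$$\bar g_U\le\kappa|U|+e(U)-\theta_UW(U),\tag{11}$$

$$\sum_{U\ni u}n_U\theta_U|U|\le\Lambda m\qquad(u\in K),\tag{12}$$

$$\kappa k+(4+6\Lambda)Z\le NZ/k .\tag{13}$$

*Step 3: The choice in Setting I.* Here $Z=M$ and $W_j\ge0$. Take

$$\rho=\sqrt{k/6},\qquad\kappa=M/\rho,\qquad\Lambda=\rho,\qquad\theta_U=\min(1,\rho/|U|).$$

Then (12) follows from (10). The left-hand side of (13) is $(4+2\sqrt{6k})Z$. Since $k\ge2$, this is at most $8\sqrt k\,Z\le NZ/k$.

To prove (11), fix $w\in T_U$ and put $s=|U|$. First suppose $s\le\rho$. Appending $w$ to $K\setminus U$ gives a list of length $j-s+1$, so (8) yields

$$W(K\setminus U)+g(w)\le W_j+s\varepsilon .$$

By (9), $g(w)\le e(U)-W(U)$, as required.

Now suppose $s>\rho$. Keep each node of $K\setminus U$ independently with probability $\theta=\rho/s$, and then append $w$. The resulting list has length at most $j$. Taking expectations gives

$$\theta^2W(K\setminus U)+\theta g(w)\le M .$$

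Since $W_j\ge0$, (9) gives $-W(K\setminus U)\le e(U)-W(U)$. Hence

$$g(w)\le Ms/\rho+\theta e(U)-\theta W(U).$$

This implies (11), because $e(U)\ge0$.

*Step 4: The choice in Setting II.* Take

$$\rho=\frac N{32k}\ge1,\qquad\kappa=\frac1{2\rho},\qquad\Lambda=2\rho .$$

We have $\kappa k=N\lambda/(2k)\le NZ/(2k)$ and $4+6\Lambda\le16\rho=N/(2k)$. This proves (13).

For a set $U$ of size $s$, put $r=\min(n_U,\lceil s/\rho\rceil)$ and $\theta_U=1/r$. Then $1\le r\le s$ and $n_U\theta_Us\le n_U\rho+s$. By (10), the sum in (12) is at most $m\rho+k2^k\le2\rho m$.

To prove (11), append to $K\setminus U$ the $r$ nodes of $T_U$ with the largest values of $g$. By (5), each pair of appended nodes contributes at least $-1$ to the weight. The new list has length $j-s+r\le j$, so (8) gives

$$W(K\setminus U)+r\bar g_U-\binom r2\le W_j+s\varepsilon .$$

By (9),

$$\bar g_U\le\frac{r-1}2+\frac{e(U)-W(U)}r .$$

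Since $r-1<s/\rho$ and $e(U)\ge0$, this implies (11).

*Step 5: Summation.* Apply Lemma 3 with $c(u,v)=\sum_{U\supseteq\{u,v\}}n_U\theta_U$. By (12) we may take $L=\Lambda m$, and we obtain

$$-\sum_Un_U\theta_UW(U)\le6\Lambda mZ .$$

Now multiply (11) by $n_U$ and sum over $U$. Using (10) and $e(K)\le3Z$, then (13), and then (7), we get

$$\sum_{w\notin Q}g(w)\le m(\kappa k+3Z+6\Lambda Z)\le m\Big(\frac Nk-1\Big)Z=m(N-k)\varepsilon\le|Q|\varepsilon .$$

By (5), the sum of $g$ over all nodes is zero. Its average over $Q$ is therefore at least $-\varepsilon$. ∎

### C. From Lists to Cuts

Fix any $\alpha$, and let $\ell$ be the number of $i\in\{1,\dots,k-1\}$ with $d-i<\alpha$. Then (1) reads

$$B=(k-\ell)\min(\alpha,d)+\sum_{a=1}^{\ell}(d-k+a).$$

A repaired node can always be cut off at cost at most $\min(\alpha,d)$. This settles the case $\ell=0$.

For $\ell\ge1$, let $K=(v_1,\dots,v_\ell)$ be a list of weight $W_\ell$. By (7) and Lemma 4, there is a set $P\subseteq Q$ of $k-\ell$ nodes with

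$$\sum_{w\in P}g(w)\ge-(k-\ell)\varepsilon_\ell .$$

Fail the nodes of $P$, and then fail $v_\ell,v_{\ell-1},\dots,v_1$ in this order. Attach the collector to $P\cup K$.

Cut off each node of $P$ at cost at most $\min(\alpha,d)$, and place both vertices of each $v_a$ on the collector's side. The edges into $v_a$ from the $k-a$ nodes of $P\cup\{v_{a+1},\dots,v_\ell\}$ do not cross the cut. The cut value is therefore at most

$$B-W_\ell-\sum_{w\in P}g(w)\le B-M_\ell+(k-1)\varepsilon_\ell\le B+\lambda .$$

This completes the proofs of Propositions 1(a) and 2(b). ∎

## VII. An Exact-Repair Code for the Hub Repair Scheme

### A. Description of the Code

Choose a positive integer $\beta$ such that every $\omega(u,v)\beta$ is an even integer. A packet is one symbol of a sufficiently large finite field.

**Shared packets.** For each two-way pair $\{u,v\}$, create $\omega(u,v)\beta$ packets and store them on both nodes. For now, regard all shared packets as independent variables.

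**Parity packets.** For each pair of ordinary nodes, assign half of its packets to each endpoint. Let $O_v$ be the set of packets assigned to the ordinary node $v$. These sets are pairwise disjoint.

Encode $O_v$ with a systematic MDS code. For each hub $u$ whose sign is opposite to that of $v$, store $\omega(u,v)\beta$ parity symbols of this code on $u$ alone. Different hubs receive different parity symbols.

By (3), every node stores exactly $d\beta$ packets.

### B. Proof of Proposition 2(a)

*Repair.* A failed node copies each of its shared packets from the other node that holds it. A failed hub also obtains each of its parity packets from the corresponding ordinary node $v$, which stores all of $O_v$. The repair is exact, and it uses the helpers and amounts of the hub repair scheme.

*Reconstruction.* Fix a set $S$ of $k$ nodes, and list the $kd\beta$ packets that they store. For each two-way pair inside $S$, delete one copy of its shared packets. For each one-way pair inside $S$, delete its parity packets. Exactly $(kd-\omega(S))\beta$ packets remain. We claim that they are linearly independent.

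Shared packets on pairs containing a hub are variables that occur nowhere else in the list. The other packets split according to the disjoint blocks $O_v$, so we may treat one block at a time.

If $v\in S$, no parity of $O_v$ remains, and the remaining packets of this block are distinct variables. If $v\notin S$, the list contains at most $\frac32t\beta$ parities of $O_v$, by (3). On the other hand, the list omits all packets of $O_v$ that $v$ shares with ordinary nodes outside $S$. By (3), the number of these is at least

$$(n-2t-1-k)\frac\beta4\ge\frac32t\beta ,$$

where we used $k\le n/2+1$ and $n>121(t+1)$. The list thus contains at most $|O_v|$ distinct coordinates of an MDS code of dimension $|O_v|$, and these are independent. The claim follows.

Now set $\mathcal M=\min_S(kd-\omega(S))\beta$. Replace every shared packet by a linear combination of $\mathcal M$ file symbols, with indeterminate coefficients. For each $S$, choose $\mathcal M$ of its independent packets. The determinant of their coefficient matrix is a nonzero polynomial of degree $\mathcal M$ in the indeterminates.

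Over a field with more than $\mathcal M\binom nk$ elements, the product of these determinants is nonzero at some point. With that choice of coefficients, every set of $k$ nodes recovers the file.

Since $k\le d$, we have $B(d\beta,\beta)=\big(kd-\binom k2\big)\beta$. Lemma 2 now gives the stated bound on $\mathcal M$. ∎

## VIII. Conclusion

The threshold $\lceil n/(n-d)\rceil$ of [2] depends on the assumption that all helpers send equal amounts. Without that assumption, the threshold for stationary schemes drops to order $(n/(n-d))^{2/3}$ and no further. Exact-repair codes attain this order. Between the two thresholds they also attain the best stationary gain up to a constant factor, provided that $n-d\ge k2^k$.

Two questions remain open. The first is whether dynamic schemes can lower the exponent below $2/3$. We have shown only that they cannot go below $1/2$ when $\alpha\ge d\beta$. The second is the leading constant in the stationary threshold.

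## Appendix: Proof of Proposition 3

Scale so that $\beta=1$, and put $r=\max(k,4)$ and $\Delta=n/(200r)$. The hypothesis gives

$$\Delta^2\ge10mn,\qquad\Delta\ge8000m,\qquad B=kd-\binom k2 .$$

Suppose that a dynamic weighted scheme has $C_A\ge B+\eta$ for some $\eta>0$. We construct a failure sequence that leads to a contradiction.

*The live graph.* First fail every node once. At any later time, define a graph $H$ on the active nodes by joining two nodes if the older one was a helper of the younger one. The *excess* of this edge is the amount downloaded minus $1$. Let $X$ be the total excess of $H$, let $x_v$ be the total excess of the edges at $v$, and let $f(v)=n-\deg v$.

Attach a collector to a $k$-clique of $H$, and place both vertices of each of its nodes on the collector's side. The cut value is $B$ minus the excess of the clique. Hence every $k$-clique has excess at most $-\eta$. By averaging, so does every $r$-clique.

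Each node is nonadjacent to at most $t$ older nodes, so

$$\sum_vf(v)\le2mn .\tag{14}$$

Failing $v$ replaces its edges by $d$ edges of total excess zero. This has four effects:

- $X$ becomes $X-x_v$.
- The number of edges changes by $f(v)-m$.
- $f(v)$ is reset to $m$.
- Every other value of $f$ rises by at most $1$.

*The failure sequence.* As long as some node has $f(v)>m$, fail such a node. Each of these failures increases the number of edges, so we reach a state in which $f\le m$ everywhere.

From then on, call $v$ *overdue* if $f(v)>\Delta/2$. At each step, if there are overdue nodes, fail one that has been continuously overdue for the longest time. Otherwise fail a node that minimizes $x_v$.

By (14), at most $4mn/\Delta\le0.4\Delta$ nodes are overdue at any time. A failed node is no longer overdue, so no node stays overdue for more than $0.4\Delta$ consecutive steps. Thus, at all times and for all $v$,

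$$f(v)\le\Delta/2+1+0.4\Delta\le\Delta .$$

*Bounding the excess at a node.* Fact 3 therefore applies to $H$ at all times. Summing the clique excesses over a fractional decomposition gives

$$X\le-\eta .\tag{15}$$

Next, fix $v$ and add $a=\lfloor\Delta\rfloor$ copies of it to $H$. Each copy has the same neighbors and edge excesses as $v$, and the copies are adjacent neither to $v$ nor to each other.

Every vertex of the enlarged graph has at most $2\Delta=n/(100r)$ non-neighbors, counting itself, so Fact 3 applies again. Every $r$-clique of the enlarged graph is a copy of an $r$-clique of $H$. Hence $X+ax_v<0$, and so

$$x_v\le|X|/a\le2|X|/\Delta .$$

*The contradiction.* Failing an overdue node thus multiplies $|X|$ by at most $1+2/\Delta$. At any other step the failed node has $x_v\le2X/n$, so $|X|$ is multiplied by at most $1-2/n$.

Suppose that $T'$ of the first $T$ steps fail overdue nodes. The number of edges grows by at least $T'\Delta/2-mT$ over these steps, and it never exceeds $n^2$. Hence $T'\le2mT/\Delta+O(1)$, where $O(1)$ does not depend on $T$. The total change in $\ln|X|$ is at most

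$$\frac{2T'}\Delta-\frac{2(T-T')}n\le\frac{3T'}\Delta-\frac{2T}n\le\Big(\frac{6m}{\Delta^2}-\frac2n\Big)T+O(1)\le-\frac Tn+O(1).$$

Therefore $X\to0$ as $T\to\infty$, which contradicts (15). ∎
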